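# Differentially Private Federated Learning: A Proof by Truncation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the privacy guarantee of Asoodeh, Chen, Calmon, and Özgür for federated learning with hidden intermediate updates, under the same hypotheses and with the same constants. We fix an output event and follow its conditional probability backward in time. Cutting this function at one level shows that each round multiplies the additive error in the privacy inequality by an explicit factor. The same step handles the round that reads the changed record and all later rounds. The proof uses no contraction coefficients, data processing inequality, or convexity of a divergence.**

## I. Introduction

In federated learning (FL) [1], a server trains a model from gradients that users compute on their own records. The model can leak those records, so noise is added to the gradients to obtain differential privacy (DP). If only the final model is published, a record is also protected by the noise added after it has been used [2].

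Asoodeh, Chen, Calmon, and Özgür [3, Theorem 2] quantified this effect for one pass of projected noisy stochastic gradient descent with random batches, building on [4], [5]. Their proof follows the $\mathsf{E}_\varepsilon$-divergence between two runs forward in time. It rests on a two-point formula for the contraction coefficient of a Markov kernel, whose finite-alphabet case is attributed in [6] to [7]. Balle et al. [8, Theorem 1] proved a closely related amplification bound, and [9] gives a quantum version of the formula. The proofs in [3], [5], [8], [9] all decompose and renormalize the difference $\mu-e^\varepsilon\nu$ of two input distributions. Related analyses of shuffled gradient descent [10] and projected Langevin sampling [11] also rely on the formula.

In this paper, we prove the theorem of [3] directly from the definition of DP. Suppose that a function $f\ge 0$ satisfies $f(u)\le e^\varepsilon f(v)+D$ for all $u,v$, and cut it at height $e^\varepsilon\inf f$. The lower part varies by a factor of at most $e^\varepsilon$, so it contributes nothing to $\delta$. The upper part is at most $D$, so it contributes at most $D$ times the $\delta$ of a single Gaussian mechanism. The theorem follows by applying this observation once per round.

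For $\varepsilon=0$, this is the classical argument, going back to Markov and Dobrushin, that averaging shrinks $\sup f-\inf f$ (see [12] for a modern account). Truncating a conditional probability is also a familiar step in the proof of basic composition [13, Appendix B]. Our contribution is the cut at $e^\varepsilon\inf f$ and the resulting backward induction for $\varepsilon>0$, which we have not seen elsewhere. Like [3], we average over the position of the changed record and use two standard facts: a Gaussian integral [14] and the nonexpansiveness of a gradient step [2]. Both facts are proved here.

**Notation.** We fix $\varepsilon\ge0$ and write $\gamma:=e^\varepsilon$, $[n]:=\{1,\dots,n\}$, and $(a)_+:=\max\{a,0\}$. The closed Euclidean ball of radius $\rho$ about $0\in\mathbb{R}^d$ is $\mathsf{ball}(\rho)$, and $\mathsf{proj}_\rho$ is the projection onto it. Throughout, $Z\sim\mathcal N(0,\mathrm I)$.

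## II. Preliminaries

### A. Differential Privacy

Two datasets $x,x'\in\mathcal X^n$ are neighbors if they differ in a single entry. An algorithm is $(\varepsilon,\delta)$-DP [13] if its outputs $W,W'$ on any two neighbors satisfy

$$\Pr(W\in A)\le\gamma\Pr(W'\in A)+\delta \tag{1}$$

for every measurable $A$. By analogy, we say that a measurable $[0,1]$-valued function $f$ has *slack* $D\ge0$ if

$$f(u)\le\gamma f(v)+D\quad\text{for all }u,v\text{ in its domain}. \tag{2}$$

Every such function has slack $1$.

### B. Gaussian Noise and Gradient Steps

Let $\varphi$ be the standard normal density and $\mathsf Q(z):=\int_z^\infty\varphi$. Set $\theta_\varepsilon(0):=0$ and

$$\theta_\varepsilon(r):=\mathsf Q\Big(\frac\varepsilon r-\frac r2\Big)-\gamma\,\mathsf Q\Big(\frac\varepsilon r+\frac r2\Big),\qquad r>0. \tag{3}$$

The following lemma carries the whole argument. Its conclusion has the same form as (2), so it can be iterated.

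**Lemma 1.** *Let $f:\mathbb R^d\to[0,1]$ have slack $D$. If $s>0$ and $\|a-b\|\le rs$, then*

$$\mathbb E f(a+sZ)\le\gamma\,\mathbb E f(b+sZ)+D\,\theta_\varepsilon(r).$$

The next lemma is standard (see, e.g., [2, Proposition 18]). Here $\beta$-smooth means that the gradient is $\beta$-Lipschitz.

**Lemma 2.** *If $F$ is convex and $\beta$-smooth on $\mathsf{ball}(\rho)$ and $0\le\eta\le2/\beta$, then $w\mapsto w-\eta\nabla F(w)$ is $1$-Lipschitz on $\mathsf{ball}(\rho)$.*

All proofs are in the Appendix.

## III. Federated Learning

We consider the algorithm of [3]. There are $n=mT$ users, and user $k$ holds the record $x_k$. The learning rates $\eta_t$ and noise levels $\sigma_t$ are positive. All random draws are independent of one another and of the data.

> **Algorithm 1** (FL with a trusted aggregator [3])
>
> 1. Draw $W_0\sim\mu_0$ in $\mathsf{ball}(\rho)$. Split $[n]$ uniformly at random into batches $\mathsf B_1,\dots,\mathsf B_T$ of size $m$.
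> 2. For $t=1,\dots,T$:
>    - Each user $k\in\mathsf B_t$ draws $Z_t^k\sim\mathcal N(0,\mathrm I)$ and sends $\eta_t[\nabla\ell(W_{t-1},x_k)+\sigma_tZ_t^k]$.
>    - The aggregator subtracts the mean of these messages from $W_{t-1}$ and applies $\mathsf{proj}_\rho$ to obtain $W_t$.
> 3. Release $W_T$ only.

Summing the $m$ noise vectors of round $t$ gives

$$W_t=\mathsf{proj}_\rho\big(\Psi_t(W_{t-1})+s_tZ_t\big), \tag{4}$$

where the $Z_t$ are independent standard Gaussian vectors and

$$\Psi_t(w):=w-\frac{\eta_t}m\sum_{k\in\mathsf B_t}\nabla\ell(w,x_k),\qquad s_t:=\frac{\eta_t\sigma_t}{\sqrt m}.$$

### A. Warm-Up: Batches of Size 1

Take $m=1$, constant parameters $\eta\le 2/\beta$ and $\sigma$, and a convex, $L$-Lipschitz, $\beta$-smooth loss. Fix the order of the users and an event $A$. Let $h_j(w)$ be the probability of ending in $A$ when the model after round $j$ is $w$.

The indicator $h_T$ has slack $1$. The function $h_{j-1}$ is obtained by averaging $h_j\circ\mathsf{proj}_\rho$ over Gaussians whose means lie within $2\rho$ of one another. By Lemma 1, each step backward therefore multiplies the slack by $\theta_\varepsilon(2\rho/(\eta\sigma))$.

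Suppose that the changed record is read in round $t$. Starting from any common model, the two datasets give means within $2L\eta$ of each other. One more application of Lemma 1 gives (1) with additive term

$$\theta_\varepsilon\Big(\frac{2L}\sigma\Big)\,\theta_\varepsilon\Big(\frac{2\rho}{\eta\sigma}\Big)^{T-t}.$$

It remains to average over $t$.

### B. Batches of Size $m$

The general case changes only the constants.

**Theorem 1** ([3, Theorem 2])**.** *Suppose that $\ell(\cdot,x)$ is convex, $L$-Lipschitz, and $\beta$-smooth for each $x\in\mathcal X$, and that $\eta_t\le2/\beta$ for each $t$. For every $\varepsilon\ge0$, Algorithm 1 is $(\varepsilon,\delta)$-DP with*

$$\delta=\frac mn\sum_{t=1}^T\theta_\varepsilon\Big(\frac{2L}{\sqrt m\,\sigma_t}\Big)\prod_{j=t+1}^T\theta_\varepsilon\Big(\frac{2\rho\sqrt m}{\eta_j\sigma_j}\Big). \tag{5}$$

*For constant $\eta_t=\eta$ and $\sigma_t=\sigma$, this equals*

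$$\delta=\frac mn\,\theta_\varepsilon\Big(\frac{2L}{\sqrt m\,\sigma}\Big)\,\frac{1-\theta_\varepsilon\big(\frac{2\rho\sqrt m}{\eta\sigma}\big)^{n/m}}{1-\theta_\varepsilon\big(\frac{2\rho\sqrt m}{\eta\sigma}\big)}. \tag{6}$$

In the proof, the number $2\rho$ serves only as a bound on the diameter of $\Psi_j(\mathsf{ball}(\rho))$, and any other bound can replace it. This covers the two variants discussed in [3]. Without convexity or smoothness, one takes $2(\rho+\eta_jL)$. If $\Psi_j$ is $\kappa_j$-Lipschitz with $\kappa_j<1$, as for strongly convex losses with suitable learning rates, one takes $2\rho\kappa_j$.

## IV. Relation to Contraction Coefficients

For probability measures $\mu,\nu$ with densities $p,q$ relative to a common measure, let

$$\mathsf E_\varepsilon(\mu\|\nu):=\sup_A\,[\mu(A)-\gamma\nu(A)]=\int(p-\gamma q)_+.$$

The contraction coefficient $\eta_\varepsilon(\mathsf K)$ of a Markov kernel $\mathsf K$ is the least $\lambda\ge0$ such that $\mathsf E_\varepsilon(\mu\mathsf K\|\nu\mathsf K)\le\lambda\,\mathsf E_\varepsilon(\mu\|\nu)$ for all $\mu,\nu$. The proof in [3] is organized around these two quantities. The table shows what replaces each of its steps.

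| Task | Proof in [3] | Present proof |
|---|---|---|
| Rounds after the changed record | Two-point formula: split $\mu-\gamma\nu$ into positive and negative parts, normalize them, reduce to pairs of points, and correct for the unequal masses | Lemma 1: one truncation |
| Round with the changed record | Separate bound for mixtures, using joint convexity of $\mathsf E_\varepsilon$ | Lemma 1 again |
| Projection | Data processing inequality, twice | $h$ and $h\circ\mathsf{proj}_\rho$ take the same values |
| Random batches | Joint convexity of $\mathsf E_\varepsilon$ | Law of total probability |
| Gaussian integral and gradient step | Cited | Same facts, proved |

The mixture decomposition of [8] can be used in the first row instead. It also splits and normalizes $\mu-\gamma\nu$, then reduces to pairs of points by joint convexity, and it leaves the other rows unchanged.

Lemma 1 is dual to the contraction inequality: it concerns functions rather than measures. The saving comes from the fact that (2) is already a statement about pairs of points, so no reduction from mixtures to points is needed. Although Theorem 1 no longer depends on the two-point formula, the same truncation proves that formula in a few lines.

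**Corollary 1** ([5]; [3, Theorem 1])**.** *Every Markov kernel $\mathsf K$ satisfies*

$$\eta_\varepsilon(\mathsf K)=\sup_{y_1,y_2}\mathsf E_\varepsilon(\mathsf K(y_1)\|\mathsf K(y_2)).$$

## V. Conclusion

We proved the privacy theorem of [3] by applying one inequality to the conditional probability of an output event, round by round. That inequality is the usual calculation for a single Gaussian mechanism, preceded by a truncation. The truncation does not depend on the noise distribution, so the argument extends to other additive noise once the corresponding integral $\int(p-\gamma q)_+$ is bounded.

## Appendix

*Proof of Lemma 1.* Let $p,q$ be the densities of $a+sZ$ and $b+sZ$, and let $c:=\inf f\ge0$. Write

$$f=f_{\rm lo}+f_{\rm hi},\qquad f_{\rm lo}:=\min\{f,\gamma c\},\qquad f_{\rm hi}:=(f-\gamma c)_+.$$

Since $c\le f_{\rm lo}\le\gamma c$, we have $\int f_{\rm lo}\,p\le\gamma c\le\gamma\int f_{\rm lo}\,q$. By (2), $0\le f_{\rm hi}\le D$. Hence

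$$\int f\,(p-\gamma q)\le\int f_{\rm hi}\,(p-\gamma q)\le D\int(p-\gamma q)_+. \tag{7}$$

It remains to evaluate the last integral, as in [14]. Put $r_0:=\|a-b\|/s\le r$. If $r_0=0$, the integral is $0=\theta_\varepsilon(0)$. Otherwise,

$$\log\frac{p(y)}{q(y)}=\frac1{s^2}\Big\langle a-b,\;y-\frac{a+b}2\Big\rangle$$

has law $\mathcal N(r_0^2/2,r_0^2)$ under $p$ and law $\mathcal N(-r_0^2/2,r_0^2)$ under $q$. Integrating $p-\gamma q$ over $\{\log(p/q)>\varepsilon\}$ therefore gives $\theta_\varepsilon(r_0)$. This computation also shows that $\theta_\varepsilon$ is nonnegative.

Finally, differentiating (3) and using $\gamma\varphi(\frac\varepsilon r+\frac r2)=\varphi(\frac\varepsilon r-\frac r2)$ gives $\theta_\varepsilon'(r)=\varphi(\frac\varepsilon r-\frac r2)>0$ for $r>0$. Thus $\theta_\varepsilon(r_0)\le\theta_\varepsilon(r)$. ∎

*Proof of Lemma 2.* If $F$ is twice continuously differentiable, its Hessian has eigenvalues in $[0,\beta]$. The symmetric Jacobian $\mathrm I-\eta\nabla^2F$ then has norm at most $1$, and the claim follows by integrating along segments.

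In general, fix two interior points of the ball and convolve $F$ with a smooth probability density supported in $\mathsf{ball}(\tau)$. For small $\tau$, the result is infinitely differentiable, convex, and $\beta$-smooth near the segment joining the two points, so the first case applies. Now let $\tau\to0$. Continuity of $\nabla F$ justifies the limit and extends the bound to the boundary. ∎

*Proof of Theorem 1.* Fix a measurable set $A$ and neighbors $x,x'$ that differ in entry $i$. Primes refer to the run on $x'$. Condition on the batches $\mathsf B=(\mathsf B_1,\dots,\mathsf B_T)$, and let $t$ be the round with $i\in\mathsf B_t$. Starting from $h_T:=\mathbb 1_A$, define $h_j:\mathsf{ball}(\rho)\to[0,1]$ backward by

$$f_j:=h_j\circ\mathsf{proj}_\rho,\qquad h_{j-1}(w):=\mathbb E f_j\big(\Psi_j(w)+s_jZ\big).$$

By (4), $h_j(w)$ is the probability that rounds $j+1,\dots,T$ of the run on $x$, started from $w$, end in $A$.

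We claim that $h_j$, and hence $f_j$, has slack

$$D_j:=\prod_{k=j+1}^T\theta_\varepsilon(2\rho/s_k).$$

This holds for $j=T$, since $D_T=1$. Assume it for $j$, and let $u,v\in\mathsf{ball}(\rho)$. Lemma 2, applied to the average loss over $\mathsf B_j$, gives $\|\Psi_j(u)-\Psi_j(v)\|\le2\rho$. Lemma 1 then gives

$$h_{j-1}(u)\le\gamma h_{j-1}(v)+D_j\,\theta_\varepsilon(2\rho/s_j),$$

which is the claim for $j-1$.

The two runs use the same update rule in every round except $t$. Thus $W_{t-1}$ and $W'_{t-1}$ have the same law. Given that this iterate equals $w$, the runs end in $A$ with probabilities $\mathbb Ef_t(\Psi_t(w)+s_tZ)$ and $\mathbb Ef_t(\Psi'_t(w)+s_tZ)$, respectively. Since $\|\nabla\ell\|\le L$,

$$\|\Psi_t(w)-\Psi'_t(w)\|\le\frac{2L\eta_t}m=\frac{2L}{\sqrt m\,\sigma_t}\,s_t.$$

Applying Lemma 1 to $f_t$ and integrating over $w$ yields

$$\Pr(W_T\in A\mid\mathsf B)\le\gamma\Pr(W'_T\in A\mid\mathsf B)+\theta_\varepsilon\Big(\frac{2L}{\sqrt m\,\sigma_t}\Big)D_t.$$

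Now average over $\mathsf B$. The round $t$ is uniform on $[T]$ and $1/T=m/n$, so (1) holds with $\delta$ as in (5). For constant parameters, the sum is geometric with ratio less than $1$ by (3), which gives (6). ∎

*Proof of Corollary 1.* Let $D$ be the supremum in the statement. For each measurable $A$, the function $f(y):=\mathsf K(y)(A)$ has slack $D$. The derivation of (7) holds for any two probability densities on any measure space. Taking the densities of $\mu$ and $\nu$ relative to $\mu+\nu$ gives

$$\mu\mathsf K(A)-\gamma\,\nu\mathsf K(A)\le D\,\mathsf E_\varepsilon(\mu\|\nu),$$

so $\eta_\varepsilon(\mathsf K)\le D$. Conversely, let $\mu,\nu$ be the point masses at $y_1,y_2$. Since $\mathsf E_\varepsilon(\mu\|\nu)\le1$, we obtain $\mathsf E_\varepsilon(\mathsf K(y_1)\|\mathsf K(y_2))\le\eta_\varepsilon(\mathsf K)$. ∎
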